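# THE BEST CONSTANT IN ORACLE INEQUALITIES FOR ORDERED LINEAR ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of one estimator from a family of linear estimators in a Gaussian linear model, possibly ill-posed, with quadratic loss and known noise level. We assume that the biases are ordered, exactly or approximately, and that no single direction carries a fixed share of a large variance. The estimators need not commute. We compute the best leading constant $C\ge1$ in the oracle inequality: it is the larger of 1 and an explicit signal detection ratio. A two-step version of Lepski's method attains it, and no estimator of any kind improves on it. For diagonal inverse problems with arbitrary noise variances bounded away from zero, the constant is $1\vee\Lambda$ for spectral cut-off and $1+\Lambda$ for the class of all monotone filters, where $\Lambda$ is an explicit function of the spectrum. This gives necessary and sufficient conditions for the constant to be 1.

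*AMS subject classifications:* Primary 62G05, Secondary 62G20, 65J20.

*Keywords and phrases:* Lepski's method, oracle inequalities, inverse problems, signal detection.

## 1 Introduction

This paper has three goals: to decide when the best member of an ordered family of linear estimators can be imitated without asymptotic loss, to compute the loss when it cannot, and to show that Lepski's method, suitably modified, is optimal in both cases.

Birgé (2001) recast the method of Lepskii (1990, 1991) as a way of selecting an almost best estimator, with no reference to minimax theory. For nested projection estimators in white noise, he proved that the ratio of the resulting risk to the best risk in the family can be made to tend to 1. He posed the selection problem, however, for general families and losses. We consider it for linear estimators and arbitrary quadratic losses. One observes

$$Y=s+\varepsilon\xi, \tag{1.1}$$

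where $\xi$ is a Gaussian white noise, and estimates $Ts$ for a possibly unbounded operator $T$. The candidates are $\hat f_m=A_mY$, $m\in\mathcal M$, with squared biases $b_m(s)$ and variances $\varepsilon^2V_m$. Let $R(s,\varepsilon)=\inf_m\{b_m(s)+\varepsilon^2V_m\}$. We look for the infimum $C^*$ of the numbers $C\ge1$ for which some estimator $\tilde f$ and some $c<\infty$ satisfy

$$\mathbb E\|\tilde f-Ts\|^2\le C\,R(s,\varepsilon)+c\,\varepsilon^2\qquad\text{for all } s \text{ and } \varepsilon>0. \tag{1.2}$$

We keep two of Lepski's hypotheses: an ordering of the biases (Assumption 2.1) and the concentration of the stochastic errors (Assumption 2.2). Under these we prove that

$$C^*=1\vee\limsup_{V_m\to\infty}\ \sup_\pi\ \frac{\mathbb E_\pi\|Ts\|^2}{\mathbb E_\pi b_m(s)+V_m}.$$

Here $\pi$ runs over the finite-dimensional centered Gaussian priors for which the Kullback–Leibler divergence of the law of $s+\xi$ from that of $\xi$ is at most $\log V_m$. In particular $C^*=1$ as soon as $\|A_m\|^2\log V_m=o(V_m)$.

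Most earlier results give sufficient conditions. For direct observations, the constant 1 goes back to Shibata (1981), and to Kneip (1994) for commuting ordered smoothers. The aggregation bounds of Dalalyan and Salmon (2012) and Bellec (2018) cover more general affine estimators, but their remainders involve the largest noise variance, which is infinite in ill-posed problems.

For diagonal inverse problems, Cavalier, Golubev, Picard and Tsybakov (2002) obtained the constant 1 for finite families of filters, under a condition related to the one just stated. Cavalier and Tsybakov (2002) treated all monotone filters for spectra of polynomial type. The risk hull method of Cavalier and Golubev (2006), and its extension to general spectra by Golubev (2010), compete with a risk in which the variance is enlarged. Lepski-type rules apply more widely, but with non-sharp constants or additional terms (Bauer and Hohage, 2005; Spokoiny and Willrich, 2019; Li and Werner, 2024). The weighted sequence bounds of Lacour, Massart and Rivoirard (2025) also have non-sharp constants. Lower bounds are known for particular severely ill-posed problems (Tsybakov, 2000; Cavalier, Golubev, Lepski and Tsybakov, 2004). As far as we know, neither $C^*$ nor a criterion for $C^*=1$ was available for a general spectrum, even for spectral cut-off.

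Several of our tools are classical. The lower bound follows the superefficiency argument of Lepskii (1990) and Brown and Low (1996). The pairing of weighted chi-square tests with Gaussian priors comes from minimax detection (Ermakov, 1990). The main new ingredient is Lemma 5.1, which shows that the ordering of the biases alone makes their differences estimable with enough precision.

## 2 Preliminary considerations

### 2.1 The framework

Let $H$ and $H'$ be real separable Hilbert spaces, $\xi$ the isonormal process on $H$, and $T:\mathcal D\to H'$ a closed operator with dense domain $\mathcal D\subset H$. The parameter $s$ belongs to $\mathcal D$, and $\varepsilon$ is known. The inverse problem $Y=Kx+\varepsilon\xi$, with $K$ bounded, injective and of dense range, corresponds to $s=Kx$ and $T=K^{-1}$.

The operators $A_m:H\to H'$ are Hilbert–Schmidt, and $\|A_m\|$ is the operator norm. We set

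$$B_m=T-A_m,\qquad b_m(s)=\|B_ms\|^2,\qquad V_m=\|A_m\|_{HS}^2.$$

The notation $b_k\le b_m$ means that the inequality holds on all of $\mathcal D$.

To cover problems in which the true variances lead to $C^*=\infty$, we fix an unbounded family of *prices* $p_m\ge V_m$. From now on, (1.2) and $C^*$ refer to

$$R(s,\varepsilon)=\inf_{m\in\mathcal M}\{b_m(s)+\varepsilon^2p_m\}.$$

The main case is $p_m=V_m$.

### 2.2 Assumptions and examples

**Assumption 2.1**

1. *For $t\ge t_0$ there are indices $[t]\in\mathcal M$ such that $p_{[t]}\le t$, $b_{[t]}\le\|T\cdot\|^2$, and $b_{[t]}$ is nonincreasing in $t$.*
2. *For each $\delta\in(0,1)$ there is $N=N(\delta)\ge1$ with the following property. For all large $t$, there is a set $\mathcal M(t,\delta)$ of at most $N$ indices $k$, each satisfying*
$$p_k\le(1+\delta)t,\qquad b_{[Nt]}\le b_k\le b_{[t/N]},$$
*and for every $m$ with $p_m\le t$, one of them satisfies $b_k\le(1+\delta)b_m$.*

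**Assumption 2.2** *$\sup\{\|A_m\|^2:\ p_m\le t\}=o(t)$ as $t\to\infty$.*

Assumption 2.1 holds for every sequence with $\|T\cdot\|^2\ge b_1\ge b_2\ge\cdots$ and $p_m\to\infty$. It suffices to take $[t]=\max\{m:p_m\le t\}$, $N=1$ and $\mathcal M(t,\delta)=\{[t]\}$.

This covers nested projection estimators, also with correlated noise. It also covers non-commuting iterations such as Kaczmarz's,

$$\hat f_{m+1}=\hat f_m+\omega_mK_{i_m}^*(Y_{i_m}-K_{i_m}\hat f_m),\qquad \hat f_0=0,$$

where $K$ is split into Hilbert–Schmidt blocks $K_i$, $0\le\omega_m\|K_{i_m}\|^2\le2$ and $V_m\to\infty$. Indeed, each step multiplies the bias by a contraction. The second part of the assumption also allows families that are not totally ordered, such as all monotone filters (Section 7).

### 2.3 The constant $\Gamma$

Let $g(u)=[u-\log(1+u)]/2$. If $s$ is centered Gaussian with finite-rank covariance $\Theta$, the Kullback–Leibler divergence of the law of $s+\xi$ from that of $\xi$ is $\operatorname{tr}g(\Theta)$. For $p_m>1$, define

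$$\rho_m=\sup_\pi\frac{\mathbb E_\pi\|Ts\|^2}{\mathbb E_\pi b_m(s)+p_m},\qquad \Gamma=1\vee\limsup_{p_m\to\infty}\rho_m. \tag{2.3}$$

The supremum is over centered Gaussian laws on finite-dimensional subspaces of $\mathcal D$ with $\operatorname{tr}g(\Theta)\le\log p_m$.

For a summable nonnegative sequence $\nu$ and $\lambda>0$, put

$$U(\nu,\lambda)=\sup\Big\{\sum_i\nu_iu_i:\ u_i\ge0,\ \sum_ig(u_i)\le\lambda\Big\}.$$

By Lemma 9.1, this is Chernoff's bound for the upper $e^{-\lambda}$-quantile of $\sum\nu_i(Z_i^2-1)$, where the $Z_i$ are independent standard normal variables.

**Lemma 2.1** *Let $C>1$. The positive spectrum of the quadratic form $Q_m=C^{-1}\|T\cdot\|^2-b_m$ consists of eigenvalues, with eigenvectors in $\mathcal D$. Their nonincreasing sequence $\nu_m=\nu_m(C)$, completed by zeros, is dominated termwise by the eigenvalues of $A_m^*A_m/(C-1)$. Moreover*

$$\rho_m\le C\iff U(\nu_m,\log p_m)\le p_m.$$

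**Proof** With $a=1-1/C$, any two vectors $x,y$ satisfy

$$C^{-1}\|x\|^2-\|x-y\|^2=(C-1)^{-1}\|y\|^2-a\|x-y/a\|^2. \tag{2.4}$$

Taking $x=Ts$ and $y=A_ms$ shows that $Q_m$ is a closed form bounded above by $\|A_m\cdot\|^2/(C-1)$. The first assertions follow from the min-max principle.

Next, $\rho_m\le C$ means that $\sup_\pi\mathbb E_\pi Q_m\le p_m$. Priors that are diagonal in the eigenvectors $e_i$ show that this supremum is at least $U(\nu_m,\log p_m)$. Conversely, given $\pi$, let $u_i=\langle\Theta e_i,e_i\rangle$. Then $\mathbb E_\pi Q_m\le\sum\nu_{m,i}u_i$, and $\sum g(u_i)\le\operatorname{tr}g(\Theta)$ by Jensen's inequality. ∎

### 2.4 Some heuristics

Take $\varepsilon=1$. An estimator satisfying (1.2) has bounded risk at $s=0$. Under pure noise, its squared norm can therefore reach the order $p_m$ only with probability $O(1/p_m)$. It must then remain small under any prior whose divergence is below $\log p_m$. Its loss there is about $\|Ts\|^2$, which explains (2.3).

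We shall show that this is the only obstruction. Tests of level about $1/p_m$ will compare estimators of very different prices. Estimators of comparable prices will be compared in a second step, which needs no such small error probabilities.

## 3 Construction of the estimator

We take $\varepsilon=1$; in general the procedure is applied to $Y/\varepsilon$. Throughout this section, Assumptions 2.1 and 2.2 hold and $\Gamma<\infty$. The two building blocks below are constructed in Section 5.

**Proposition 3.1** *Let $\delta\in(0,1)$ and $M\ge1$, and put $R_u(s)=\inf\{b_m(s)+p_m:\ p_m\le Mu\}$. For all large $u$ there is a data-driven index $\hat k_u$, with finitely many values, such that for every $s$*

$$\|\hat f_{\hat k_u}-Ts\|^2\le(1+\delta)R_u(s)+\delta u(1+\zeta_u), \tag{3.5}$$

$$\|\hat f_{\hat k_u}-Ts\|\le b_{[u]}(s)^{1/2}+W_u. \tag{3.6}$$

*The variables $\zeta_u$ and $W_u$ are nonnegative, $\mathbb P[\zeta_u>x]\le e^{-x}$ for $x>0$, and $\mathbb EW_u^2\le4u^2$.*

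**Proposition 3.2** *Let $\delta\in(0,1)$. There is $M$ such that, for all large $t$ and all $u\in[t_0,t/M]$, some test $\phi_{u,t}$ has the following properties.*

1. *If $b_{[u]}(s)\le u$, it rejects with probability at most $t^{-1}(\log t)^{-4}$.*
2. *If $b_{[u]}(s)\ge(1+\delta)\Gamma\,(b_m(s)+t)$ for some $m$ with $p_m\le t$, it accepts with probability at most $t\,b_{[u]}(s)^{-1}(\log t)^{-2}$.*

Let $\delta_n=1/(n+1)$, and let $M_n\ge n$ be a nondecreasing sequence such that Proposition 3.2 holds with $(\delta_n,M_n)$. Choose $t_n\ge t_0\vee3\vee M_n^2$, $n\ge1$, with $t_{n+1}\ge t_n^2$, so large that

- Proposition 3.2 with $(\delta_n,M_n)$ applies to $t\ge t_n$;
- Proposition 3.1 with $(\delta_n,M_{n+1})$ applies to $u\ge t_n$.

Write $n(t)=n$ for $t_n\le t<t_{n+1}$. We use the test $\phi_{u,t}$ of rank $n(t)$ and the index $\hat k_u$ of rank $n(u)$.

**Definition 3.1** *Let $\mathcal U=\{2^jt_1:j\ge0\}$ and $\mathcal T=\{t_1e^{\sqrt i}:i\ge0\}$. Call $(u,t)\in\mathcal U\times\mathcal T$ distant if $t\ge M_{n(t)}u$. Set*

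$$\hat u=\min\{u\in\mathcal U:\ \phi_{u,t}\text{ accepts for every distant pair }(u,t)\},$$

*and let $\tilde f=\hat f_{\hat m}$ with $\hat m=\hat k_{\hat u}$.*

The variable $\hat u$ is almost surely finite by (5.13) below. If $(u,t)$ is not distant, then $t<M_{n(t)}u\le\sqrt t\,u$. Hence $t<u^2$ and $n(t)\le n(u)+1$, so that

$$(u,t)\text{ not distant}\ \Longrightarrow\ t<u^2\ \text{ and }\ t\le M_{n(u)+1}u. \tag{3.7}$$

## 4 The performance of the estimator

**Theorem 4.1** *Suppose that Assumptions 2.1 and 2.2 hold and that $\Gamma<\infty$. Then, as $r\to\infty$,*

$$\sup\big\{\varepsilon^{-2}\,\mathbb E\|\tilde f-Ts\|^2:\ \varepsilon>0,\ s\in\mathcal D,\ R(s,\varepsilon)<r\varepsilon^2\big\}\le(\Gamma+o(1))\,r.$$

*In particular, the single estimator $\tilde f$ satisfies (1.2) for every $C>\Gamma$, with $c$ depending on $C$. Also,*

$$\limsup_{\varepsilon\to0}\frac{\mathbb E\|\tilde f-Ts\|^2}{R(s,\varepsilon)}\le\Gamma\qquad\text{whenever } R(s,\varepsilon)/\varepsilon^2\to\infty.$$

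The converse concerns all estimators, not only selection rules. Its second part shows that fixing $s$ does not help.

**Theorem 4.2** *Let $1\le C<\Gamma\le\infty$.*

1. *No estimator satisfies (1.2), whatever $c$. This requires neither assumption.*
2. *Suppose that Assumption 2.1 holds and that $\bigcup_t\ker B_{[t]}$ is dense in $\mathcal D$ for the graph norm of $T$. Let $\check f(\varepsilon)$ be any family of estimators. Then, for all $s$ outside a meagre subset of $\mathcal D$, there are arbitrarily small $\varepsilon$ with $\mathbb E\|\check f(\varepsilon)-Ts\|^2>C\,R(s,\varepsilon)$.*

Thus $C^*=\Gamma$ under Assumptions 2.1 and 2.2.

**Corollary 4.1** *Suppose that Assumption 2.1 holds, and let $\kappa=\limsup_{p_m\to\infty}\|A_m\|^2(\log p_m)/p_m$. Then $C^*\le1+2\sqrt\kappa+2\kappa$.*

**Proof** We may suppose $\kappa<\infty$, which implies Assumption 2.2. With $\lambda=\log p_m$, Lemmas 2.1 and 9.1 give

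$$(C-1)\,U(\nu_m,\lambda)\le2\|A_m\|\sqrt{p_m\lambda}+2\|A_m\|^2\lambda\le(2\sqrt\kappa+2\kappa+o(1))\,p_m.$$

Hence $\Gamma\le1+2\sqrt\kappa+2\kappa$, and Theorem 4.1 applies. ∎

In Birgé's setting, $\|A_m\|=1$ and $V_m$ is the dimension of the model, so that $\kappa=0$.

## 5 Proof of Theorem 4.1

Let $F$ be a nonnegative Hilbert–Schmidt operator with eigenpairs $(\varphi_i,e_i)$. We write $\widehat F=\sum\varphi_i(Y(e_i)^2-1)$. This is an unbiased estimator of $\langle Fs,s\rangle$, and Lemma 9.2 controls its deviations.

### 5.1 Splitting a difference of biases

**Lemma 5.1** *Suppose that $b_l\le b_k$, and put $D=b_k-b_l$ and $\Delta=A_l-A_k$. Given $\alpha>0$, let $\Pi$ be the spectral projection of $B_k^*B_k$ on $[0,\alpha]$. Write $s^-=\Pi s$ and $s^+=s-s^-$. Then $D(s^-)=\langle Fs,s\rangle$ for a nonnegative operator $F=\Pi F\Pi$, and*

$$\|F\|\le\alpha,\qquad\|F\|_{HS}^2\le4\alpha\|\Delta\|_{HS}^2,\qquad\langle Fs,s\rangle\le b_k(s^-), \tag{5.8}$$

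$$|D(s)-\langle Fs,s\rangle|\le3\big(\|\Delta\|^2/\alpha\big)^{1/4}\,b_k(s). \tag{5.9}$$

**Proof** Both $s^-$ and $s^+$ belong to $\mathcal D$, and

$$b_k(s)=b_k(s^-)+b_k(s^+),\qquad b_k(s^-)\le\alpha\|s^-\|^2,\qquad b_k(s^+)\ge\alpha\|s^+\|^2.$$

We have $0\le D\le b_k$ and $D(s)=\langle\Delta s,(B_k+B_l)s\rangle$. The ordering gives $\|(B_k+B_l)s\|\le2b_k(s)^{1/2}$, so $(B_k+B_l)\Pi$ has norm at most $2\sqrt\alpha$. Taking for $F$ the symmetric part of $((B_k+B_l)\Pi)^*\Delta\Pi$ yields (5.8).

Furthermore,

$$D(s^+)\le2\|\Delta\|\,\|s^+\|\,b_k(s^+)^{1/2}\le2\|\Delta\|\alpha^{-1/2}b_k(s).$$

Since $D$ is a *nonnegative* quadratic form, $\sqrt D$ is a seminorm. Therefore

$$|D(s)-D(s^-)|\le D(s^+)^{1/2}\big(D(s)^{1/2}+D(s^-)^{1/2}\big)\le2\big(D(s^+)\,b_k(s)\big)^{1/2},$$

and (5.9) follows. ∎

### 5.2 Proof of Proposition 3.1

Fix a small $\eta>0$. The symbols $O$ and $o$ refer to $u\to\infty$ with $\eta$ and $M$ fixed, uniformly in $s$ and in the variable $x$ below. We omit the argument $s$ of the biases.

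Consider the levels $\eta u(1+\eta)^i$, $i\ge0$, up to the first one, $t'$, that exceeds $Mu$. Let $l=[N(\eta)t']$. Let $\mathcal K$ consist of $l$ and of the elements of $\mathcal M(t,\eta)$ for these levels $t$. Then $|\mathcal K|=O(1)$ and $b_l\le b_{[u]}$. All $k\in\mathcal K$ satisfy $p_k=O(u)$ and $b_l\le b_k$. Rounding $p_m$ up to the next level gives

$$\min_{k\in\mathcal K}(b_k+p_k)\le(1+\eta)^2R_u(s)+2\eta u. \tag{5.10}$$

By Assumption 2.2, $\max_{\mathcal K}\|A_k\|^2\le w$ for some positive $w=o(u)$. Let $F_k$ be the operator of Lemma 5.1 for the pair $(k,l)$ and $\alpha=\sqrt{wu}$. Then $\|F_k\|_{HS}=o(u)$, and the factor in front of $b_k$ in (5.9) is $o(1)$.

Call $k\in\mathcal K$ admissible if $\|\hat f_k-\hat f_l\|\le u$. Let $\hat k_u$ minimize $\widehat F_k+p_k$ over the admissible indices, which always include $l$. Then (3.6) holds with $W_u=u+\|A_l\xi\|$, since $p_l\le u^2$ for large $u$.

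Now write

$$\|\hat f_k-Ts\|^2=b_k-2\langle B_ks,A_k\xi\rangle+\|A_k\xi\|^2.$$

The scalar product is centered Gaussian with variance at most $wb_k$. Apply Lemma 9.2 to $F_k$, and to $A_k^*A_k$ with zero signal. By a union bound, with probability at least $1-e^{-x}$, all $k\in\mathcal K$ satisfy

$$|\widehat F_k-(b_k-b_l)|\le\eta b_k+o(u)(1+x),\qquad\|A_k\xi\|^2\le p_k+o(u)(1+x),$$

$$\|\hat f_k-Ts\|^2\le(1+\eta)b_k+p_k+o(u)(1+x).$$

On this event, suppose that $k$ is not admissible. Since $\|(A_k-A_l)s\|\le2\sqrt{b_k}$, either $b_k>u^2/16$ or $\|(A_k-A_l)\xi\|>u/2$. In the first case $p_l\le\eta b_k$ for large $u$. In the second, $u=O(1+x)$, so $p_l=o(u)(1+x)$. In both cases

$$b_l+p_l\le(1+\eta)b_k+o(u)(1+x).$$

We compare $\hat k_u$ with $k$ if $k$ is admissible, and with $l$ otherwise. This gives

$$\|\hat f_{\hat k_u}-Ts\|^2\le\frac{(1+\eta)^3}{1-\eta}\min_{k\in\mathcal K}(b_k+p_k)+o(u)(1+x).$$

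By (5.10), the right-hand side is at most $(1+\delta)R_u(s)+\delta u(1+x)$ if $\eta$ is small and $u$ is large. As $x>0$ is arbitrary, this is (3.5). ∎

### 5.3 Proof of Proposition 3.2

Choose $\eta\in(0,1)$ so small that, with $C=(1+\eta)\Gamma$,

$$\frac1C-\eta-\frac{1+7\eta}{(1+\delta)\Gamma}\ge\eta. \tag{5.11}$$

Set

$$\theta=\frac{\eta^5}{512},\quad M=N(\eta)\vee\frac{16}{\eta^3\theta},\quad\tau=(1+\eta)t,\quad\tau'=(1+3\eta)\tau,\quad\lambda=\log\tau,\quad\omega=\frac\tau\lambda.$$

Fix $k\in\mathcal M(t,\eta)$, and write $b=b_{[u]}$ and $\nu=\nu_k(C)$. Note that $b_k\le b$ and $p_k\le\tau$.

*Choice of the Chernoff parameter.* By Lemma 2.1 there is $p_*\ge e$ such that $U(\nu_m,\log p_m)\le p_m$ whenever $p_m\ge p_*$. If $p_k\ge p_*$, Lemma 9.1 gives $U(\nu,\lambda)\le\lambda p_k/\log p_k\le\tau$. Otherwise $U(\nu,\lambda)\le4\lambda p_*/(C-1)\le\tau$ for large $t$. With $\psi_\nu$ as in Lemma 9.1, there is therefore $z_0>0$ such that $\lambda+\psi_\nu(z_0)\le z_0\tau$. In particular,

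$$z_0\ge1/\omega,\qquad\nu_1<1/(2z_0)\le\omega/2.$$

Let $z=\min\{z_0/(1+\eta),\,2/(\eta\omega)\}$. By convexity, $\psi_\nu(z)\le z\tau-\lambda z/z_0$. For either value of the minimum,

$$z\tau'-\psi_\nu(z)\ge3\eta z\tau+\lambda z/z_0\ge(1+\eta)\lambda. \tag{5.12}$$

*The statistic.* Apply Lemma 5.1 to the pair $([u],k)$ with $\alpha=\theta\omega$. Call $F_0$ the resulting operator, and let $D=b-b_k$.

Restrict the form $C^{-1}b-b_k$ to the range of $I-\Pi$. By (2.4), this restriction is closed and bounded above. Let $G$ be its positive part. Since $b\le\|T\cdot\|^2$, the min-max principle shows that the eigenvalues of $G$ are dominated by $\nu$.

Let $F=G+\eta^{-1}F_0$; the two terms act on orthogonal subspaces. Using $\sum\nu_i\le\tau/\eta$ and $\|s^+\|^2\le b(s^+)/(\theta\omega)$, we obtain

$$\|G\|_{HS}^2\le\frac{\omega\tau}{2\eta},\qquad\|F_0\|_{HS}^2\le16\theta\omega\tau,\qquad\|F\|\le\frac\omega2,\qquad\langle Fs,s\rangle\le\frac{b(s)}\theta.$$

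The test $\phi_{u,t}$ rejects if $\widehat F>\tau'$ for at least one $k\in\mathcal M(t,\eta)$.

*Level.* Suppose that $b(s)\le u$. We have $2z\|G\|\le1/(1+\eta)$ and $2z\|F_0\|/\eta\le1/2$, so $1-2z\|F\|\ge\eta/2$. Lemma 9.2 gives

$$\log\mathbb Ee^{z\widehat F}\le\psi_\nu(z)+\frac{2z^2\|F_0\|_{HS}^2}{\eta^2}+\frac{2zu}{\eta\theta}\le\psi_\nu(z)+\frac{128\,\theta\lambda}{\eta^4}+\frac{4\lambda}{\eta^2\theta M}\le\psi_\nu(z)+\frac{\eta\lambda}2.$$

By (5.12), the test rejects with probability at most $N(\eta)\tau^{-1-\eta/2}$. This proves the first assertion.

*Power.* Let $m$ be as in the second assertion, and take $k$ with $b_k\le(1+\eta)b_m$. With $a=1-1/C$, we have $C^{-1}b-b_k=D-ab$. Since $\sqrt D$ is a seminorm,

$$D(s)\le(1+\eta)\big[D(s^+)+\eta^{-1}D(s^-)\big].$$

It follows that

$$\langle Fs,s\rangle\ge D(s^+)-ab(s^+)+\eta^{-1}D(s^-)\ge\frac{D(s)}{1+\eta}-ab(s)\ge(C^{-1}-\eta)\,b(s)-b_k(s).$$

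Also $b_k(s)+\tau'\le(1+7\eta)(b_m(s)+t)$. Hence (5.11) yields $\langle Fs,s\rangle-\tau'\ge\eta b(s)$.

Since $b(s)\ge t$, the quantity $v$ of Lemma 9.2 is at most $c_1\omega b(s)$. The test thus accepts with probability at most $\exp(-c_2y\log t)$, where $y=b(s)/t\ge1$ and $c_1,c_2>0$ depend only on $\eta$. For large $t$ this is at most $y^{-1}(\log t)^{-2}$, uniformly in $y\ge1$. ∎

### 5.4 Completing the proof

Let $R(s,1)<r$, and choose $m$ with $b_m(s)+p_m<r$. All estimates below are uniform in $s$ as $r\to\infty$.

Let $t$ be the smallest element of $\mathcal T$ with $t\ge p_m\vee\sqrt r$. The ratio of consecutive elements of $\mathcal T$ tends to 1, so $b_m(s)+t\le(1+o(1))r$. Let $X=b_{[\hat u]}(s)$ if $(\hat u,t)$ is distant, and $X=r$ otherwise. In the first case $\phi_{\hat u,t}$ accepts. There are $O(\log t)$ elements of $\mathcal U$ below $t$, so Proposition 3.2 gives

$$\mathbb EX\le\max\big\{r,\ (1+\delta_{n(t)})\Gamma(b_m(s)+t)\big\}+O(t/\log t)\le(\Gamma+o(1))r.$$

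Let $u_0$ be the smallest element of $\mathcal U$ above $(2\vee N(1/2))r$. Assumption 2.1, applied at level $r$, shows that $b_{[u]}(s)\le2r\le u$ for $u\ge u_0$. The grid $\mathcal T$ has $O(\log x)$ points in $[x,ex]$. Consequently, for $u\in\mathcal U$ with $u\ge u_0$,

$$\mathbb P[\hat u>u]\le\sum_{t'\in\mathcal T,\ t'\ge u}\frac1{t'(\log t')^4}=O\Big(\frac1{u(\log u)^3}\Big). \tag{5.13}$$

We bound the loss $L=\|\tilde f-Ts\|^2$ in three ranges.

If $\hat u\le r^{1/4}$, then $(\hat u,t)$ is distant by (3.7). From (3.6),

$$L\le(1+r^{-1/4})X+(1+r^{1/4})\sum_{u\in\mathcal U,\ u\le r^{1/4}}W_u^2.$$

The last term has expectation $O(r^{3/4})$.

Suppose next that $r^{1/4}<\hat u\le u_0$. If $(\hat u,t)$ is distant, then $R_{\hat u}(s)\le X+\hat u$ and $\hat u\le t/M_{n(t)}=o(r)$. If not, (3.7) gives $R_{\hat u}(s)\le b_m(s)+p_m\le X$. With $\delta'=\delta_{n(r^{1/4})}=o(1)$, inequality (3.5) yields

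$$L\le(1+\delta')(X+o(r))+\delta'\sum_{u\in\mathcal U,\ u\le u_0}u(1+\zeta_u).$$

The last term has expectation at most $4\delta'u_0=o(r)$.

Finally, if $\hat u=u>u_0$, then $R_u(s)\le2u$ and

$$L\le u(5+\zeta_u)\le u(5+2\log u)+u(\zeta_u-2\log u)_+.$$

By (5.13), applied to $u/2$, we get $\mathbb E[L\,1_{\hat u=u}]=O((\log u)^{-2})+u^{-1}$. This is summable over $\mathcal U$.

Altogether, $\mathbb EL\le(1+o(1))\mathbb EX+o(r)\le(\Gamma+o(1))r$. The other assertions of the theorem follow at once. ∎

## 6 Proof of Theorem 4.2

**Proposition 6.1** *Let $\varepsilon=1$, $1\le C<\Gamma$ and $c>0$. There are indices $m$ with $p_m$ arbitrarily large, and for each a bounded subset $S$ of a finite-dimensional subspace of $\mathcal D$, with the following property. Any estimator $\check f$ whose risk at $0$ is at most $c$ satisfies*

$$\mathbb E\|\check f-Ts\|^2>C(b_m(s)+p_m)+c\qquad\text{for some } s\in S.$$

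**Proof** Take $C<C'<\Gamma$ and $\gamma\in(0,1)$ with $(1-\gamma)^2C'-\gamma>C$. We let $p=p_m\to\infty$ along indices with $\rho_m>C'$, and put $\lambda=\log p$.

Let $(\nu_i,e_i)$ be the positive eigenpairs of Lemma 2.1 for $C'$. Then $U(\nu,\lambda)>p$. By convexity of $g$, there is a finitely supported sequence $(u_i)$ with

$$\sum\nu_iu_i\ge(1-\gamma)p,\qquad\sum g(u_i)\le(1-\gamma)\lambda.$$

Define a prior by $s=\sum s_ie_i$. The $s_i$ are independent $\mathcal N(0,u_i)$ when $u_i\le\sqrt\lambda$, and $s_i=\sqrt{u_i}$ otherwise. Since $\mathbb EQ_m(s)=\sum\nu_iu_i$,

$$\mathbb E\|Ts\|^2\ge(1-\gamma)C'\,\mathbb E[b_m(s)+p]. \tag{6.14}$$

Under the resulting mixture, the log-likelihood ratio against pure noise is distributed as

$$\sum_{u_i\le\sqrt\lambda}\frac{u_iZ_i^2-\log(1+u_i)}2+\sum_{u_i>\sqrt\lambda}\Big(\frac{u_i}2+\sqrt{u_i}\,Z_i\Big).$$

Since $g(u)\sim u/2$ at infinity, its mean is at most $(1-\gamma+o(1))\lambda$. Since $u^2\le4(1+u)g(u)$, its variance is $O(\lambda^{3/2})$. It is therefore below $(1-\gamma/2)\lambda$ with probability $1-o(1)$.

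The event $E=\{\|\check f\|>\gamma\sqrt p\}$ has probability at most $c/(\gamma^2p)$ under pure noise. Under the mixture, its probability is thus at most $c\gamma^{-2}p^{-\gamma/2}+o(1)=o(1)$, uniformly in $\check f$.

Let $S$ be a ball in the span of the finitely many $e_i$ involved, with prior probability at least $1-1/p$. Outside $E$,

$$\|\check f-Ts\|^2\ge(1-\gamma)\|Ts\|^2-\gamma p.$$

The vector $Ts$ is Gaussian, so $\mathbb E\|Ts\|^4\le3(\mathbb E\|Ts\|^2)^2$. The Cauchy–Schwarz inequality and (6.14) now give

$$\mathbb E\big[\|\check f-Ts\|^2\,1_{s\in S}\big]\ge(1-\gamma-o(1))\,\mathbb E\|Ts\|^2-\gamma p\ge\big((1-\gamma)^2C'-\gamma-o(1)\big)\,\mathbb E[b_m(s)+p].$$

For large $p$ this exceeds $C\,\mathbb E[b_m(s)+p]+c$, which proves the proposition. ∎

The first part of Theorem 4.2 follows, since (1.2) bounds the risk at $0$.

For the second part, let $E_n$ be the set of $s$ at which the risk of $\check f(\varepsilon)$ is at most $CR(s,\varepsilon)$ for all $\varepsilon\le1/n$. For the graph norm, the risk is lower semicontinuous in $s$ by Fatou's lemma, and $R$ is upper semicontinuous. Hence $E_n$ is closed, and it suffices to show that its interior is empty.

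Suppose not. Then $E_n$ contains a ball whose center $s_0$ satisfies $b_{[t']}(s_0)=0$ for some $t'$. Choose $\delta\in(0,1)$ with $(1+\delta)C<\Gamma$. Take $m$ and $S$ from Proposition 6.1, applied with $(1+\delta)C$ and $c=Ct'$, with $p_m$ large. Assumption 2.1 provides $k\in\mathcal M(p_m,\delta)$ with $b_k\le(1+\delta)b_m$ and $b_k\le b_{[t']}$. Thus $B_ks_0=0$, and

$$R(s_0,\varepsilon)\le\varepsilon^2t',\qquad R(s_0+\varepsilon v,\varepsilon)\le(1+\delta)\varepsilon^2(b_m(v)+p_m).$$

For small $\varepsilon$ we have $s_0+\varepsilon S\subset E_n$. Then $(\check f(\varepsilon)-Ts_0)/\varepsilon$, viewed as a function of $(Y-s_0)/\varepsilon$, contradicts Proposition 6.1. ∎

## 7 Asymptotic optimality for an arbitrary spectrum

Consider the sequence model

$$X_j=\beta_j+\varepsilon\sigma_jZ_j,\qquad j\ge1,\quad\beta\in\ell_2,$$

with squared $\ell_2$ loss. We assume only that $\inf_j\sigma_j>0$. This is (1.1) with $s_j=\beta_j/\sigma_j$ and $T=\operatorname{diag}(\sigma_j)$.

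A *monotone filter* is a sequence $1\ge h_1\ge h_2\ge\cdots\ge0$ with $V_h=\sum\sigma_j^2h_j^2<\infty$. It defines the estimator $(h_jX_j)_j$. The *cut-off* at $m$ is the filter $h_j=1_{j\le m}$. Put

$$V_m=\sum_{j\le m}\sigma_j^2,\qquad U_m(\lambda)=U\big((\sigma_j^2)_{j\le m},\lambda\big),\qquad U_m=U_m(1\vee\log V_m),\qquad\Lambda=\limsup_m\frac{U_m}{V_m}.$$

Let $\kappa=\limsup_m\sigma_m^2(\log V_m)/V_m$. This number is unchanged if $\sigma_m^2$ is replaced by $\max_{j\le m}\sigma_j^2$. Lemma 9.1 therefore gives

$$2\kappa\le\Lambda\le2\kappa+2\sqrt\kappa. \tag{7.15}$$

**Theorem 7.1** *Suppose that $\inf_j\sigma_j>0$.*

1. *For the cut-offs, with $p_m=V_m$, one has $C^*=1\vee\Lambda$.*
2. *For the class of all monotone filters, with $p_h=V_h$, one has $C^*=1+\Lambda$. In particular, $C^*=1$ if and only if $\sigma_m^2\log V_m=o(V_m)$.*
3. *For the cut-offs, the prices $p_m=V_m\vee U_m$ always give $C^*=1$. Any prices $p_m\ge V_m$ that give $C^*=1$ satisfy $\liminf_m p_m/(V_m\vee U_m)\ge1$.*

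By (7.15), the constants in the first two parts are finite exactly when $\kappa<\infty$. Finitely supported sequences are dense in $\ell_2$, so the second part of Theorem 4.2 applies to both families.

**Proof** *Cut-offs.* Assumption 2.1 holds, and $\nu_m(C)$ is a rearrangement of $(\sigma_j^2/C)_{j\le m}$. Lemma 2.1 gives, for any prices,

$$\Gamma=1\vee\limsup_mU_m(\log p_m)/p_m.$$

Since $U_m(\lambda)\ge2\lambda\|A_m\|^2$, the condition $\Gamma<\infty$ implies Assumption 2.2. Hence $C^*=\Gamma$ in all cases. This proves part 1 and the second assertion of part 3.

If $p_m=V_m\vee U_m$, then $p_m\le4V_m\log V_m$ for large $m$, so $\log p_m\sim\log V_m$. By Lemma 9.1, $U_m(\log p_m)\sim U_m$, and $\Gamma=1$.

*Monotone filters satisfy Assumption 2.1.* We use a blockwise approximation, as in Cavalier and Tsybakov (2002). Let $[t]$ be the largest cut-off $m\ge0$ with $V_m\le t$. For $0<y<1$, write $\{j:h_j^2>y\}=\{1,\dots,m_y\}$, so that $V_h=\int_0^1V_{m_y}\,dy$.

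Let $1/\eta$ be a large integer. Put $\tau_i=\eta t(1+\eta)^i$ and $n_i=[\tau_i]$ for $0\le i\le I$, where $I$ is the first index with $\tau_I\ge t/\eta^2$. Given $h$ with $V_h\le t$, define

$$\bar h_j=1\ \ (j\le n_0),\qquad\bar h_j=h_{n_{i-1}+1}\ \ (n_{i-1}<j\le n_i),\qquad\bar h_j=0\ \ (j>n_I).$$

If $m_y>n_{i-1}$, then $V_{n_i}\le(1+\eta)\tau_{i-1}\le(1+\eta)V_{m_y}$. Integrating over $y$ gives $V_{\bar h}\le\eta t+(1+\eta)t$.

Round each $\bar h_j^2$ up to a multiple of $\eta^3/2$. This adds at most $\eta t$ to the variance. The resulting filter $k$ lies between the cut-offs at $n_0$ and $n_I$, and the number of possible $k$ is bounded in terms of $\eta$ alone. We have $k_j\ge h_j$ for $j\le n_I$, while $h_j^2\le t/V_j\le\eta^2$ for $j>n_I$. Thus $b_k\le(1-\eta)^{-2}b_h$, and Assumption 2.1 holds.

*Assumption 2.2.* If $\Lambda<\infty$, then $\sigma_j^2=o(V_j)$ by (7.15). For $V_h\le t$ we have $\sigma_j^2h_j^2\le\sigma_j^2(1\wedge t/V_j)$, which is $o(t)$ uniformly in $j$. It remains to show that $\Gamma=1+\Lambda$.

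*Lower bound on $\Gamma$.* Let $1<C<1+\Lambda$, $a=1-1/C$ and $h_j=a1_{j\le m}$. The positive eigenvalues are $a\sigma_j^2/C$ for $j\le m$, and $V_h=a^2V_m$. Hence

$$\frac{U(\nu_h,\log V_h)}{V_h}=(1+o(1))\frac{U_m}{(C-1)V_m}.$$

This exceeds 1 for infinitely many $m$, so $\Gamma\ge C$.

*Upper bound on $\Gamma$.* Let $C>1+\Lambda$, $V_h\to\infty$ and $\lambda=\log V_h$. Lemma 2.1 and the definition of $U$ give

$$(C-1)\,U(\nu_h,\lambda)\le U\big((\sigma_j^2h_j^2)_j,\lambda\big)\le\int_0^1U_{m_y}(\lambda)\,dy.$$

If $V_m\ge V_h/\lambda^2$, then $U_m(\lambda)\le(1\vee(\lambda/\log V_m))\,U_m\le(\Lambda+o(1))V_m$, uniformly in such $m$. Otherwise $U_m(\lambda)\le4\lambda V_m\le4V_h/\lambda$. The integral is thus at most $(\Lambda+o(1))V_h$, and $\Gamma\le C$. ∎

**Example.** Let $\sigma_j^2=\exp(qj^\alpha)$ with $q,\alpha>0$. By (7.15), $\Lambda=0$ for $\alpha<1/2$ and $\Lambda=\infty$ for $\alpha>1/2$. For $\alpha=1/2$,

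$$\Lambda=\min_{0<y\le1}\frac{q^2+\operatorname{Li}_2(y)}y-1,\qquad\operatorname{Li}_2(y)=\sum_{n\ge1}\frac{y^n}{n^2}.$$

To see this, take $z=y/(2\sigma_m^2)$ in Lemma 9.1. We have $\log V_m\sim q\sqrt m$ and $zV_m\sim y\sqrt m/q$. A Riemann sum gives

$$-\frac12\sum_{j\le m}\log(1-2z\sigma_j^2)\sim\frac{\sqrt m}q\operatorname{Li}_2(y),$$

uniformly on compact subsets of $0<y<1$. Values of $y$ near 1 are handled by the monotonicity of this sum, and values near 0 cannot achieve the minimum.

For $\alpha=1/2$, the best cut-off can therefore be imitated with constant 1 exactly when $q^2\le\max_y\{2y-\operatorname{Li}_2(y)\}\approx0.525$. The best monotone filter cannot be imitated with constant 1 for any $q>0$.

## 8 Conclusion

In Birgé's setting, Lepski's method and Mallows' $C_p$ perform alike. In ours, the usual unbiased risk criterion need not be defined. For Tikhonov's filter $h_j=(1+\alpha\sigma_j^2)^{-1}$ with $\sigma_j\to\infty$, the weights $\sigma_j^2h_j$ tend to $1/\alpha$ and the defining series diverges. Pairwise comparisons remain possible by Lemma 5.1, and they achieve the best constant.

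For spectral cut-off, the risk hull method adds to the variance a quantile of the same kind as $U_m$. Theorem 7.1 shows that, to first order, the necessary and sufficient price is the maximum of $V_m$ and $U_m$ rather than their sum.

Our results concern Gaussian noise of known level and quadratic loss. They do not cover families whose biases fail Assumption 2.1, as typically happens in pointwise estimation. The remainder constant $c$ in (1.2) is not explicit, because the sequence $(t_n)$ is chosen by an asymptotic argument.

## 9 Appendix

For a nonnegative square-summable sequence $\nu$ with maximum $\bar\nu$, and for $2z\bar\nu<1$, put

$$\psi_\nu(z)=\sum_i\Big[-\frac12\log(1-2z\nu_i)-z\nu_i\Big].$$

Then $\psi_\nu(z)\le z^2\sum\nu_i^2/(1-2z\bar\nu)$ for $z>0$, and $\psi_\nu(z)\le z^2\sum\nu_i^2$ for $z<0$.

**Lemma 9.1** *Let $\nu\ne0$ be nonnegative and summable. Then*

$$U(\nu,\lambda)=\min_{0<z<1/(2\bar\nu)}\frac{\lambda+\psi_\nu(z)}z,\qquad2\lambda\bar\nu\le U(\nu,\lambda)\le2\Big(\lambda\sum\nu_i^2\Big)^{1/2}+2\lambda\bar\nu.$$

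*In particular, $U(\nu,\lambda)\le4\lambda\sum\nu_i$ for $\lambda\ge1$. Moreover, $U$ is nondecreasing in $\nu$ and $\lambda$, and $U(\nu,\lambda)/\lambda$ is nonincreasing in $\lambda$.*

**Proof** For $u\ge0$,

$$z\nu_iu\le g(u)-\tfrac12\log(1-2z\nu_i)-z\nu_i,$$

with equality at $u=u_i(z)=2z\nu_i/(1-2z\nu_i)$. Summing gives $zU(\nu,\lambda)\le\lambda+\psi_\nu(z)$. The function $\sum g(u_i(z))$ increases continuously from $0$ to $\infty$, and equality holds at the point where it equals $\lambda$. This proves the formula.

The lower bound follows from $z<1/(2\bar\nu)$. For the upper bound, take $z=\sqrt\lambda/\big((\sum\nu_i^2)^{1/2}+2\bar\nu\sqrt\lambda\big)$. The monotonicity properties follow from the two expressions for $U$. ∎

The next lemma is the weighted form of Lemma 8.1 of Birgé (2001); see also Laurent and Massart (2000).

**Lemma 9.2** *Let $\varepsilon=1$, and let $F$ be a nonnegative Hilbert–Schmidt operator with eigenvalues $\varphi=(\varphi_i)$. Put $\mu=\langle Fs,s\rangle$ and $v=\|F\|_{HS}^2+2\|F\|\mu$. If $z\ge0$ and $2z\|F\|<1$, then*

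$$\log\mathbb Ee^{z\widehat F}\le\psi_\varphi(z)+\frac{z\mu}{1-2z\|F\|}.$$

*For all $x>0$,*

$$\mathbb P\big[\widehat F>\mu+2\sqrt{vx}+2\|F\|x\big]\le e^{-x},\qquad\mathbb P\big[\widehat F<\mu-2\sqrt{vx}\big]\le e^{-x}.$$

**Proof** Let $s_i$ be the coordinates of $s$ in an eigenbasis of $F$. For every real $z$ with $2z\|F\|<1$,

$$\log\mathbb Ee^{z\widehat F}=\psi_\varphi(z)+\sum_i\frac{z\varphi_is_i^2}{1-2z\varphi_i}.$$

This gives the first bound. It also shows that $\log\mathbb Ee^{z(\widehat F-\mu)}$ is at most $z^2v/(1-2z\|F\|)$ for $z>0$, and at most $z^2v$ for $z<0$. Unless $F=0$, Markov's inequality with $z=\sqrt x/(\sqrt v+2\|F\|\sqrt x)$ and with $z=-\sqrt{x/v}$ gives the two tail bounds. ∎
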